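\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{\Large Tamed Kinetic Langevin Dynamics: Exponential Convergence\\ without H\"ormander's Theorem or Controllability}
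\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makras and Sabanis proved that a kinetic Langevin diffusion on matrices, modelled on the Muon optimiser, converges exponentially fast in weighted total variation. We give a short, self-contained proof that covers the same weights and parameters. A telescoping sum of Gaussian steps shows that the transition law is continuous in total variation. Together with a drift bound, this makes the semigroup compact, and the equality case of Jensen's inequality then gives a spectral gap. H\"ormander's theorem, the support theorem, the control problem and Harris' theorem are not needed. With a different weight, the same proof removes the growth assumption on the Hessian. We also obtain their moment bounds for the Euler--Maruyama scheme from one pathwise inequality, at every temperature.
\end{abstract}

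\section{Introduction}

The Muon optimiser \citep{Jordan2024} orthogonalises a matrix-valued momentum before using it to update the parameters. \citet{MS2026} connect this operation with sampling. They construct a kinetic Langevin diffusion whose velocity is the momentum with its singular values smoothly capped. Its equilibrium position has density proportional to $e^{-\beta U}$, and at zero temperature its Euler scheme is a regularised form of Muon.

Their main theorem gives exponential convergence for potentials that may be nonconvex and have superlinear gradients. The proof applies Harris' theorem, and much of the work goes into the minorisation condition, because the noise is degenerate and multiplicative and the speed is bounded. They pass to Stratonovich form, compute Lie brackets and invoke hypoellipticity. They then construct controls that respect the speed limit, localise the Stroock--Varadhan support theorem and bound the transition density from below. One may therefore ask:
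\begin{quote}
\textit{(Q) Since the equilibrium is explicit and has a positive density, can convergence be proved without deciding which states the process can reach?}
\end{quote}

It can. Invariance forces an eigenfunction with eigenvalue of modulus one to be almost surely constant under each transition law. If the laws started from nearby points overlap, that eigenfunction is locally constant, and hence constant. Overlap is a local, short-time property, which we prove by comparison with Gaussian vectors.

\subsection{Contributions}

\begin{itemize}
\item We prove continuity of the transition law in total variation using It\^o's isometry and a first-order Taylor expansion (Section~\ref{sec:smooth}).
\item We deduce exponential convergence from this continuity, a drift bound and invariance (Section~\ref{sec:main}). Minorisation becomes a consequence of the theorem.
\item In a separate argument, we prove stability of the explicit scheme without Gaussian concentration (Section~\ref{sec:euler}).
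\end{itemize}
Informally, the main result is the following.

\begin{informal}[Exponential convergence, informal]
For a smooth dissipative potential and any taming parameter, temperature and friction, the Gibbs law $\mu$ is the only invariant law of the diffusion. There are an explicit weight $\Psi\ge1$ and constants $C,c>0$ such that
\[
\|\mathcal L(X_t,P_t)-\mu\|_\Psi\le Ce^{-ct}\,\E\Psi(X_0,P_0),\qquad t\ge0.
\]
Under the assumptions of \citet{MS2026}, $\Psi$ may be any of their weights.
\end{informal}

Beyond basic It\^o calculus, we use three textbook results: the Arzel\`a--Ascoli theorem, the spectral theory of compact operators, and the backward Kolmogorov equation for smooth, compactly supported coefficients. Our constants $C,c$ are not explicit. Neither are the original ones, which depend on a minorisation constant found by compactness.

\subsection{Related literature}

The model and both theorems, under their original hypotheses, are due to \citet{MS2026}. Their convergence proof follows \citet{MSH2002} and \citet{HM2011}. \citet{DNT2026} likewise use H\"ormander's theorem and the support theorem for relativistic dynamics with multiplicative noise. Our drift computation is a condensed version of that of Makras and Sabanis, who adapt the exponential weights of \citet{Wu2001}. The shifted momentum $y$ in Section~\ref{sec:euler} is also theirs.

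The tools that replace minorisation have precedents. \citet{RT2002} obtain compactness on a weighted space from a strong Lyapunov bound and smooth transition densities, and use control theory for irreducibility. That connectedness and an invariant measure of full support can replace control theory is shown by \citet[Theorems 12 and 14]{Davies2005}; see also \citet{Hairer2005} and \citet{GN2012}. Step 2 of our main proof is a version of this principle.

Gaussian kernels with frozen coefficients underlie the parametrix method, which gives much sharper kinetic estimates under global hypotheses \citep{CMPZ2022}. \citet{FP2010} and \citet{Romito2018} use a single frozen step to prove that densities exist. Telescoping along decreasing steps is the domino decomposition used by \citet{PP2023} and \citet{BP2022} for elliptic equations. What we add is a dyadic, localised form of this decomposition at the kinetic scale, and its combination with the preceding ideas into a complete proof.

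\section*{Notation}

On $\R^{n\times m}$ we write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Frobenius inner product and norm, $|\cdot|_2$ for the spectral norm and $|\cdot|_*$ for the nuclear norm. We put $d=\min(n,m)$. Linear maps on $\R^{n\times m}$, such as a derivative $DG(x)$, carry the operator norm $\|\cdot\|$. States are $z=(x,p)\in E=\R^{n\times m}\times\R^{n\times m}$. For a finite signed measure $\nu$ and a weight $V\ge1$, let
\[
\|\nu\|_V=\int V\,d|\nu|=\sup\{|\nu(f)|: f\text{ bounded and Borel},\ |f|\le V\},
\]
and write $\|\nu\|_\TV$ when $V=1$. Positive constants $C,c$ may change from line to line and may depend on $U$ and on all fixed parameters.

\section{Kinetic energy and the SDE}

Fix $\delta,\beta,\gamma>0$, and define
\begin{gather*}
M(p)=(I+\delta pp^\top)^{1/2},\qquad K(p)=\delta^{-1}\Tr(M(p)-I),\qquad T(p)=M(p)^{-1}p,\\
\Gamma_{ij}(p)=\sum_{k=1}^n\partial_{p_{kj}}M_{ik}(p),\qquad \Sigma(p)=\sqrt{2\gamma/\beta}\,M(p)^{1/2}.
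\end{gather*}
These maps are smooth, because the square root is smooth on positive definite matrices, and $\nabla K=T$ (Lemma~\ref{lem:taming}). Given a standard $n\times m$ Brownian motion $W$, the process $Z=(X,P)$ solves
\begin{equation}\label{sde}
dX_t=T(P_t)\,dt,\qquad
dP_t=\Big[-\nabla U(X_t)-\gamma P_t+\frac\gamma\beta\Gamma(P_t)\Big]dt+\Sigma(P_t)\,dW_t.
\end{equation}
Let $R_t$ be its transition kernel. Put $H(x,p)=U(x)+K(p)$, and let $\mu$ be the probability measure with density proportional to $e^{-\beta H}$. Since $M$ is symmetric and $MT=p$, the generator is
\begin{equation}\label{gen}
\A f=\ip{T}{\nabla_xf}-\ip{\nabla U}{\nabla_pf}+\frac\gamma\beta\,e^{\beta H}\dv_p\big(e^{-\beta H}M\nabla_pf\big).
\end{equation}
The Euler--Maruyama scheme with step $\lambda$, driven by independent standard Gaussian matrices $\xi_k$, is
\begin{equation}\label{euler}
\begin{aligned}
X_{k+1}&=X_k+\lambda T(P_k),\\
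P_{k+1}&=(1-\gamma\lambda)P_k-\lambda\nabla U(X_k)+\frac{\lambda\gamma}\beta\Gamma(P_k)+\sqrt\lambda\,\Sigma(P_k)\xi_{k+1}.
\end{aligned}
\end{equation}

\section{Assumptions and weights}

We keep the numbering of the assumptions in \citet{MS2026}.

\begin{assumption}\label{A1}
$U\in C^\infty(\R^{n\times m};\R)$.
\end{assumption}
\begin{assumption}\label{A2}
For some $L_0,L_1\ge0$ and all $x$, $\|\nabla^2U(x)\|\le L_0+L_1|\nabla U(x)|$.
\end{assumption}
\begin{assumption}\label{A3}
For some $w_1>0$, $w_2\ge0$ and all $x$, $\ip{x}{\nabla U(x)}\ge w_1|x|^2-w_2$.
\end{assumption}

Assumption~\ref{A3} gives $|\nabla U(x)|\to\infty$ as $|x|\to\infty$ and, by integration along rays, $U(x)\ge c|x|^2-C$. We add a constant so that $U\ge0$.

Let $G:\R^{n\times m}\to\R^{n\times m}$ be smooth, with
\begin{equation}\label{G}
|G|\le1,\qquad \|DG\|\le L<\infty,\qquad \ip{G(x)}{\nabla U(x)}\to\infty\quad\text{as }|x|\to\infty.
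\end{equation}
We call
\[
\Psi(x,p)=\exp\big(a\beta H(x,p)+b\ip{G(x)}{p}+bd/\sqrt\delta\big)
\]
an \emph{admissible weight} if $0<a<1$, $0<b<a\beta/\sqrt\delta$ and
\[
\Lambda:=a(1-a)\beta\gamma-b\big(\sqrt d\,L+|1-2a|\gamma\sqrt\delta\big)-b^2\gamma\delta/\beta>0.
\]
For each $a\in(0,1)$, every sufficiently small $b>0$ qualifies.

\begin{remark}
Under Assumptions~\ref{A1}--\ref{A3}, the field $G=\nabla U/\sqrt{1+|\nabla U|^2}$ satisfies \eqref{G} with $L=L_0+L_1$. Indeed, the derivative of $v\mapsto v/\sqrt{1+|v|^2}$ has norm at most $(1+|v|^2)^{-1/2}$. This gives the weights of \citet[Section 6]{MS2026}, whose restriction on $b$ implies ours. The radial field $G=x/\sqrt{1+|x|^2}$ satisfies \eqref{G} with $L=1$, so admissible weights exist even without Assumption~\ref{A2}.
\end{remark}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A3} hold, and let $\Psi$ be an admissible weight. Then \eqref{sde} has a unique global strong solution, $\mu$ is its only invariant probability measure, and $\mu(\Psi)<\infty$. There are $C,c>0$ such that, for all probability measures $\mu_1,\mu_2$,
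\begin{equation}\label{main}
\|\mu_1R_t-\mu_2R_t\|_\Psi\le Ce^{-ct}\|\mu_1-\mu_2\|_\Psi,\qquad t\ge0.
\end{equation}
In particular, $\|\mu_0R_t-\mu\|_\Psi\le C(1+\mu(\Psi))e^{-ct}\mu_0(\Psi)$ for every initial law $\mu_0$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:drift}, \ref{prop:inv} and~\ref{prop:smooth} below give well-posedness and the following three facts.
\begin{itemize}
\item[(D)] $\Psi\ge1$ and $\Psi(z)\to\infty$ as $|z|\to\infty$. For every $\eta>0$ there is a constant $B_\eta$ such that $R_t\Psi\le e^{-\eta t}\Psi+B_\eta$ for all $t\ge0$.
\item[(I)] $\mu R_t=\mu$ and $\mu(\Psi)<\infty$.
\item[(S)] For $t>0$, the map $z\mapsto R_t(z,\cdot)$ is continuous in total variation.
\end{itemize}
Let $\B$ be the Banach space of complex Borel functions with $|f|_\Psi:=\sup|f|/\Psi<\infty$. By (D), every $R_t$ has norm at most $1+B_1$ on $\B$. By (I), the subspace $\B_0=\{f\in\B:\mu(f)=0\}$ is closed and invariant.

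\smallskip\noindent\emph{Step 1: $R_2$ is compact and maps $\B$ to continuous functions.}
Let $|f|\le\Psi$, so that $|R_1f|\le e^{-\eta}\Psi+B_\eta$. Truncating the modulus at $B_\eta$, write $R_1f=g+r$ with $|g|\le B_\eta$ and $|r|_\Psi\le e^{-\eta}$. Then $R_2f$ lies within distance $(1+B_1)e^{-\eta}$ of the family $\{R_1g:|g|\le B_\eta\}$. This family is uniformly bounded, and equicontinuous by (S). Since $\Psi\to\infty$, the Arzel\`a--Ascoli theorem shows that it is totally bounded in $\B$. Both claims follow because $\eta$ is arbitrary.

\smallskip\noindent\emph{Step 2: $R_2$ has no eigenvalue of modulus at least one on $\B_0$.}
Suppose that $f\in\B_0$ and $R_2f=\zeta f$ with $|\zeta|\ge1$. The function $\phi(w)=\sqrt{1+|w|^2}$ is strictly convex on $\mathbb C$, and $\phi(f)\in\B$. Jensen's inequality gives
\[
\phi(f)\le\phi(\zeta f)=\phi(R_2f)\le R_2\big(\phi(f)\big).
\]
The two ends are continuous by Step 1 and have the same $\mu$-integral by (I). As $\mu$ has a positive density, they agree everywhere. Equality in Jensen's inequality means that, for every $z$, the measure $R_2(z,\cdot)$ is carried by the level set $\{f=\zeta f(z)\}$. Thus $R_2(z,\cdot)$ and $R_2(z',\cdot)$ are mutually singular whenever $f(z)\ne f(z')$. By (S), this cannot happen for $z'$ close to $z$. So $f$ is locally constant, hence constant, and $\mu(f)=0$ forces $f=0$.

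\smallskip\noindent\emph{Step 3: conclusion.}
Every nonzero spectral value of a compact operator is an eigenvalue. Hence $R_2$ has spectral radius less than one on $\B_0$, and its powers decay geometrically in norm there. Since the $R_t$ are uniformly bounded,
\begin{equation}\label{gap}
|R_tf(z)-\mu(f)|\le Ce^{-ct}|f|_\Psi\,\Psi(z),\qquad f\in\B,\ z\in E,\ t\ge0.
\end{equation}
Integrating $R_tf-\mu(f)$ against $\mu_1-\mu_2$ gives \eqref{main}. If $\nu$ is any invariant probability measure and $f$ is bounded, then $\nu(f)=\nu(R_tf)\to\mu(f)$ by \eqref{gap} and dominated convergence. So $\nu=\mu$.
\end{proof}

The skeleton contraction and the moment bounds in \citet[Theorem 3 and Corollary 1]{MS2026} follow at once.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, fix any $\theta>0$ and $\bar\alpha\in(0,1)$. For all large $t$, the kernel $R=R_t$ satisfies, for all probability measures $\mu_0,\mu_1,\mu_2$ and all $k\ge0$,
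\begin{align*}
\|\mu_1R-\mu_2R\|_{1+\theta\Psi}&\le\bar\alpha\,\|\mu_1-\mu_2\|_{1+\theta\Psi},\\
\|\mu_0R^k-\mu\|_{1+\theta\Psi}&\le\bar\alpha^k\big(2+\theta\mu_0(\Psi)+\theta\mu(\Psi)\big).
\end{align*}
Also, $\sup_{t\ge0}\E[|X_t|^r+|P_t|^r]\le C_r\,\E\Psi(X_0,P_0)$ for every $r>0$.
\end{corollary}

\begin{proof}
Since $\theta\Psi\le1+\theta\Psi\le(1+\theta)\Psi$, the first bound follows from \eqref{main}, and the second by iteration. The last follows from (D), because $\Psi$ dominates every polynomial (Proposition~\ref{prop:drift}).
\end{proof}

\begin{remark}
Although we do not need it, minorisation can be recovered too. By (I) and (S), $R_1(u,\cdot)\ll\mu$ for every $u$. Let $q(u,w)$ be the minimum of $1$ and a jointly measurable density, and put $\bar q(w)=\int q(u,w)\,\mu(du)$. Choose $\varepsilon>0$ with $\mu(\bar q>\varepsilon)>0$. For $z$ in a given compact set and all large $t$, we have $\|R_t(z,\cdot)-\mu\|_\TV\le\varepsilon$, and therefore
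\[
R_{t+1}(z,dw)\ge(\bar q(w)-\varepsilon)_+\,\mu(dw).
\]
With (D), this verifies Conditions 1 and 2 of \citet{MS2026} for a suitable skeleton. The formulas for $\theta$ and $\bar\alpha$ that they quote from \citet{HM2011} thus remain available.
\end{remark}

For the scheme \eqref{euler}, put
\[
y=p+\gamma^{-1}\nabla U(x),\qquad L_\delta=\sqrt{d/\delta},\qquad \kappa=dL_1\delta^{-1/2}e^{\lambda L_1L_\delta}.
\]

\begin{theorem}\label{thm:euler}
Let Assumptions~\ref{A1}--\ref{A3} hold, with $0<\lambda\le1/\gamma$ and $\kappa<2\gamma/5$. Fix any $\eta,w>0$, and let $\mathcal V(x,p)=\exp(\eta U(x)+\eta wK(y))$. For every $r>0$ there is $C_r$, not depending on the initial law, such that
\[
\sup_{k\ge0}\E\big[|X_k|^r+|P_k|^r\big]\le C_r\big(1+\E\mathcal V(X_0,P_0)\big).
\]
\end{theorem}

The proof is in Section~\ref{sec:euler}. This result contains Theorem 4 of \citet{MS2026}. Their conditions $A_y<0$ and $A_p+A_3<0$ imply $w>\epsilon^{-2}$ and $w\kappa<\gamma(1-\epsilon^2)$ for some $\epsilon\in(0,1)$, and hence $\kappa<\gamma\epsilon^2(1-\epsilon^2)\le\gamma/4$.

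\section{Properties of the taming map}

\begin{lemma}\label{lem:taming}
We have $\nabla K=T$, the map $\Gamma$ is bounded, and $DT(p)$ is invertible for every $p$. Moreover,
\begin{equation}\label{bounds}
|T|_2<\delta^{-1/2},\qquad |T|\le\sqrt{d/\delta},\qquad |M|_2\le1+\sqrt\delta\,|p|,\qquad
\ip pT\ge K\ge\frac{|p|_*}{\sqrt\delta}-\frac d\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_d$ be the singular values of $p$, and put $r_i=\sqrt{1+\delta s_i^2}$, with $r_i=1$ for $d<i\le n$. Then $M$ has eigenvalues $r_i$ and $T$ has singular values $s_i/r_i$. Also $\delta K=\sum_i(r_i-1)$ and $\delta\ip pT=\sum_i(r_i-1/r_i)$. This gives \eqref{bounds}.

The derivative $\dot M$ of $M$ in a direction $v$ satisfies
\[
M\dot M+\dot MM=\delta(vp^\top+pv^\top).
\]
Multiplying by $M^{-1}$ and taking traces gives $\nabla K=T$. Let $u_i$ be orthonormal eigenvectors of $M$, so that $\sqrt\delta\,|p^\top u_i|\le r_i$. The same identity gives $(r_i+r_j)|u_i^\top\dot Mu_j|\le\sqrt\delta\,(r_i+r_j)|v|$. Hence $DM$ is bounded, and so is $\Gamma$.

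Finally, $I-\delta TT^\top=M^{-2}$, so $p=(I-\delta TT^\top)^{-1/2}T$. Thus $T$ has a smooth left inverse on the open set $\{|q|_2<\delta^{-1/2}\}$, and $DT$ is invertible by the chain rule.
\end{proof}

\section{Geometric drift}

In this section and the next, Assumptions~\ref{A1} and~\ref{A3} hold and $\Psi$ is admissible.

\begin{proposition}\label{prop:drift}
We have $\Psi\ge1$ and $\log\Psi(z)\ge c|z|-C$. Equation \eqref{sde} has a unique global strong solution, and \textup{(D)} holds.
\end{proposition}

\begin{proof}
Put $\psi=\log\Psi$. By \eqref{bounds}, $|p|\le\sqrt\delta K+d/\sqrt\delta$. Therefore $\psi\ge a\beta U+(a\beta-b\sqrt\delta)K$, which gives both lower bounds. From \eqref{gen}, \eqref{sde} and $MT=p$,
\begin{align*}
\A H&=\gamma nm/\beta-\gamma\ip pT,\\
\A\ip Gp&=\ip{DG[T]}{p}-\ip{G}{\nabla U}-\gamma\ip Gp+(\gamma/\beta)\ip G\Gamma.
\end{align*}
The chain rule gives $\A\Psi/\Psi=\A\psi+(\gamma/\beta)\ip{\nabla_p\psi}{M\nabla_p\psi}$, where $\nabla_p\psi=a\beta T+bG$. Hence, by Lemma~\ref{lem:taming},
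\begin{align*}
\frac{\A\Psi}{\Psi}
&=a\gamma nm+\frac{b\gamma}\beta\ip G\Gamma-b\ip G{\nabla U}-a(1-a)\beta\gamma\ip pT\\
&\qquad+b\ip{DG[T]}p-(1-2a)b\gamma\ip Gp+\frac{b^2\gamma}\beta\ip G{MG}\\
&\le C-b\ip G{\nabla U}-\delta^{-1/2}\Lambda|p|.
\end{align*}
The right side tends to $-\infty$ as $|z|\to\infty$. So for every $\eta>0$ there is $B_\eta>0$ with $\A\Psi\le-\eta\Psi+\eta B_\eta$.

The coefficients are smooth, so there is a unique strong solution up to explosion. Let $\tau_k$ be its exit time from the ball of radius $k$. It\^o's formula gives
\[
\E_z\big[e^{\eta(t\wedge\tau_k)}\Psi(Z_{t\wedge\tau_k})\big]\le\Psi(z)+B_\eta e^{\eta t}.
\]
Since $\Psi\to\infty$, this forces $\PP_z(\tau_k\le t)\to0$. Fatou's lemma then gives (D).
\end{proof}

\section{Invariance and smoothing}

\subsection{The invariant measure}

\begin{proposition}\label{prop:inv}
The measure $\mu$ is invariant, and $\mu(\Psi)\le B_1$.
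\end{proposition}

\begin{proof}
Since $H\ge c|z|-C$, the measure $\mu$ is well defined and $H$ has compact sublevel sets. Let $\chi_k$ be a smooth function of $H$, equal to $1$ on $\{H\le k\}$ and to $0$ on $\{H\ge k+1\}$. Define
\[
\A_kf=\chi_k\big(\ip T{\nabla_xf}-\ip{\nabla U}{\nabla_pf}\big)+\frac\gamma\beta\,e^{\beta H}\dv_p\big(\chi_k^2e^{-\beta H}M\nabla_pf\big).
\]
The field $(T,-\nabla U)$ is divergence-free and orthogonal to $\nabla H$. Integration by parts therefore gives $\mu(\A_kf)=0$ for every $f\in C^2(E)$.

The operator $\A_k$ generates an SDE with smooth, compactly supported coefficients, the noise coefficient being $\chi_k\Sigma$. For such an SDE, with semigroup $R^{(k)}_t$, and for $f\in C_c^\infty$, the function $u_t=R^{(k)}_tf$ is $C^{1,2}$ and solves $\partial_tu_t=\A_ku_t$ \citep[Chapter 5]{Friedman1975}. Thus $\mu(u_t)$ is constant in $t$, that is, $\mu(R^{(k)}_tf)=\mu(f)$. The solution agrees with $Z$ until $H$ reaches $k$, so non-explosion gives $R^{(k)}_tf\to R_tf$ pointwise and boundedly. Hence $\mu R_t=\mu$.

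By invariance and (D), $\mu(\Psi\wedge j)\le\mu\big((e^{-t}\Psi+B_1)\wedge j\big)$. Let $t\to\infty$ and then $j\to\infty$.
\end{proof}

\subsection{Continuity in total variation}\label{sec:smooth}

Over a short time $h\in(0,1]$, the noise moves the momentum by about $h^{1/2}$ and the position by about $h^{3/2}$. We therefore use the norm
\[
[z]_h=h^{-3/2}|x|+h^{-1/2}|p|\ \ge|z|.
\]
Freezing the coefficients at $z=(x,p)$ and dropping the momentum drift gives the Gaussian step
\[
\widehat X_h=x+hT(p)+DT(p)\Big[\Sigma(p)\int_0^hW_s\,ds\Big],\qquad \widehat P_h=p+\Sigma(p)W_h.
\]
Write $\widehat Z_h=(\widehat X_h,\widehat P_h)$, and let $Q_hf(z)=\E f(\widehat Z_h)$.

Below, $\K\subset E$ is an arbitrary closed ball and $\K'$ is the concentric ball with radius larger by one. Constants may depend on $\K$, but not on $h$, $f$ or the points involved. Let $\tau=\inf\{s:|Z_s-Z_0|\ge1\}$. The coefficients are bounded on $\K'$, so It\^o's isometry and Chebyshev's inequality give
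\begin{equation}\label{exit}
\E_z|Z_{s\wedge\tau}-z|^2\le Cs,\qquad \PP_z(\tau\le s)\le Cs,\qquad z\in\K,\ s\le1.
\end{equation}

\begin{lemma}\label{lem:step}
For $h\in(0,1]$, Borel $f$ with $|f|\le1$, $z\in\K$ and $z'\in E$,
\begin{align}
|Q_hf(z)-Q_hf(z')|&\le C[z-z']_h,\label{lip}\\
|(R_h-Q_h)Q_{h/2}f(z)|&\le C\sqrt h.\label{step}
\end{align}
\end{lemma}

\begin{proof}
The bound \eqref{lip} is trivial if $|z-z'|\ge1$, so let $z'\in\K'$. By Brownian scaling, $(h^{-3/2}\widehat X_h,h^{-1/2}\widehat P_h)$ has the law of
\[
\big(h^{-3/2}x+h^{-1/2}T(p),\ h^{-1/2}p\big)+\Big(DT(p)\Big[\Sigma(p)\int_0^1W_s\,ds\Big],\ \Sigma(p)W_1\Big).
\]
On $\K'$, the mean is $C$-Lipschitz with respect to $[\cdot]_h$. The covariance is smooth in $p$ and does not depend on $h$. It is invertible, because $DT(p)$ and $\Sigma(p)$ are invertible and $(\int_0^1W_s\,ds,W_1)$ is nondegenerate. When the covariance ranges over a compact set of positive definite matrices, the derivatives of a Gaussian density in its mean and covariance are bounded in $L^1$, uniformly in the mean. Integrating along the segment from $z$ to $z'$ gives \eqref{lip}.

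For \eqref{step}, start $Z$ at $z$ with the same $W$, and put $\rho_s=P_s-p-\Sigma(p)W_s$. Up to time $\tau$, this is the integral of a bounded drift plus $\int_0^s(\Sigma(P_u)-\Sigma(p))\,dW_u$. Since $\Sigma$ is Lipschitz on $\K'$, It\^o's isometry and \eqref{exit} give $\E|\rho_{s\wedge\tau}|^2\le Cs^2$. For $s\le\tau$, Taylor's formula gives
\[
\big|T(P_s)-T(p)-DT(p)[\Sigma(p)W_s]\big|\le C\big(|\rho_s|+|P_s-p|^2\big).
\]
Integrating this over $[0,h]$, and noting that $P_h-\widehat P_h=\rho_h$, we obtain
\[
\E\big[|X_h-\widehat X_h|;\,\tau>h\big]\le Ch^2,\qquad \E\big[|P_h-\widehat P_h|;\,\tau>h\big]\le Ch.
\]
On $\{\tau>h\}$ we have $Z_h\in\K'$. Applying \eqref{lip}, for the ball $\K'$, to $g=Q_{h/2}f$ yields
\[
|\E g(Z_h)-\E g(\widehat Z_h)|\le C\,\E\big[[Z_h-\widehat Z_h]_{h/2};\,\tau>h\big]+2\PP_z(\tau\le h)\le C\sqrt h.\qedhere
\]
\end{proof}

So a true step can be replaced by a Gaussian one at cost $C\sqrt h$, provided that a Gaussian step of half the length follows it. These costs are summable along $h=h/2+h/4+\cdots$.

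\begin{proposition}\label{prop:smooth}
For $z,z'\in\K$ and $0<h\le\min(t,1)$,
\begin{equation}\label{tv}
\|R_t(z,\cdot)-R_t(z',\cdot)\|_\TV\le C\big(\sqrt h+h^{-3/2}|z-z'|\big).
\end{equation}
In particular, \textup{(S)} holds.
\end{proposition}

\begin{proof}
Markov kernels contract total variation, so we may take $t=h$. It suffices to test against continuous $f$ with $|f|\le1$. Put $h_k=2^{-k}h$ and $t_k=h-h_k$, so that $t_0=0$ and $t_k-t_{k-1}=h_k$. Fix $j\ge1$; no constant below depends on it. Define
\[
g_k=Q_{h_{k+1}}\cdots Q_{h_{j+1}}f\quad(0\le k\le j),\qquad
\Delta_k=g_k(Z_{t_k})-g_{k-1}(Z_{t_{k-1}})\quad(1\le k\le j).
\]
Since $g_{k-1}=Q_{h_k}g_k$, the Markov property gives
\[
\E_z[\Delta_k\mid\mathcal F_{t_{k-1}}]=(R_{h_k}-Q_{h_k})g_k(Z_{t_{k-1}}).
\]
Here $g_k$ is $Q_{h_k/2}$ applied to a function bounded by one. By \eqref{step} for the ball $\K'$, the right side has modulus at most $C\sqrt{h_k}$ on $\{\tau>t_{k-1}\}$.

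The sum $\sum_{k=1}^j\mathbf 1_{\{\tau>t_{k-1}\}}\Delta_k$ telescopes. It is bounded by $2$ in modulus, and equals $g_j(Z_{t_j})-g_0(z)$ on $\{\tau>h\}$. Therefore
\[
|\E_zg_j(Z_{t_j})-g_0(z)|\le C\sum_{k\ge1}\sqrt{h_k}+4\PP_z(\tau\le h)\le C\sqrt h.
\]
The same bound holds at $z'$, and $|g_0(z)-g_0(z')|\le Ch^{-3/2}|z-z'|$ by \eqref{lip}. Hence
\[
|\E_zg_j(Z_{t_j})-\E_{z'}g_j(Z_{t_j})|\le C\big(\sqrt h+h^{-3/2}|z-z'|\big).
\]
As $j\to\infty$, we have $g_j=Q_{h_{j+1}}f\to f$ locally uniformly and $Z_{t_j}\to Z_h$ almost surely. By dominated convergence, the left side tends to $|R_hf(z)-R_hf(z')|$, which proves \eqref{tv}. To obtain (S), let $z'\to z$ and then $h\to0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Stability of the explicit scheme}\label{sec:euler}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
Let $\ell(v)=\delta^{-1/2}|v|_*$, so that $\delta^{-1/2}|v|\le\ell(v)\le L_\delta|v|$. Define
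\[
F(x,p)=U(x)+2\ell(y),\qquad S(x,p)=\ell(p)+\ell(y).
\]
Since $|\nabla U(x)|=\gamma|y-p|\le\gamma\sqrt\delta\,S$, we have $S\to\infty$ as $|(x,p)|\to\infty$. Assumption~\ref{A2} and Gr\"onwall's lemma give
\begin{equation}\label{gronwall}
\|\nabla^2U(x+v)\|\le e^{L_1|v|}\big(L_0+L_1|\nabla U(x)|\big),\qquad |\nabla U(x)|\le Ce^{C|x|}.
\end{equation}

Consider one step $(x,p)\mapsto(x',p')$ with noise $\xi$. Then $|x'-x|\le\lambda L_\delta$, so $L_\delta^2\|\nabla^2U\|\le\gamma\kappa S+C$ on the segment from $x$ to $x'$. Moreover,
\[
y'=(1-\gamma\lambda)y+\gamma^{-1}\big(\nabla U(x')-\nabla U(x)\big)+\frac{\lambda\gamma}\beta\Gamma(p)+\sqrt\lambda\,\Sigma(p)\xi.
\]
By \eqref{bounds} and the duality of the spectral and nuclear norms, $\ip{y-p}{T(p)}\le\ell(y)-\ell(p)+C$. Taylor's formula, Lemma~\ref{lem:taming} and $\gamma\lambda\le1$ now give
\begin{align*}
U(x')-U(x)&\le\lambda\gamma\big(\ell(y)-\ell(p)\big)+\tfrac12\lambda\kappa S+C,\\
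\ell(y')-\ell(y)&\le-\lambda\gamma\,\ell(y)+\lambda\kappa S+C+C\sqrt{1+S}\,|\xi|.
\end{align*}
Add twice the second line to the first. Since $\kappa<2\gamma/5$, Young's inequality yields the pathwise bound
\[
F'-F\le-\lambda\big(\gamma-\tfrac52\kappa\big)S+C+C\sqrt{1+S}\,|\xi|\le-cS+C(1+|\xi|^2).
\]
Choose $0<\varepsilon\le\eta\min(1,w/2)$ so small that $\E e^{\varepsilon C|\xi|^2}<\infty$ for this last constant $C$. As $S\to\infty$ and $F$ is continuous,
\[
\E e^{\varepsilon F'}\le Ce^{-\varepsilon cS}e^{\varepsilon F}\le\tfrac12e^{\varepsilon F}+C.
\]
Iterating gives $\sup_k\E e^{\varepsilon F(X_k,P_k)}\le\E e^{\varepsilon F(X_0,P_0)}+C$. By \eqref{bounds}, $e^{\varepsilon F}\le C\mathcal V$. Finally, $U\ge c|x|^2-C$, and $|p|\le|y|+Ce^{C|x|}$ by \eqref{gronwall}. Hence $|x|^r+|p|^r\le C_re^{\varepsilon F}$, and the theorem follows.
\end{proof}

\end{document}
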